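# How much noise moves an eigenvalue? Matching bounds, up to constants, for concentrated perturbations of arbitrary spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cape, Tang and Priebe used the Kato–Temple inequality to bound the perturbation of well-separated eigenvalues and singular values under $(C,c,\gamma)$-concentrated noise. We determine how far such bounds can be improved when concentration is the only assumption on the noise. For every real symmetric matrix, index $k$, target $z$ and exponent $\gamma>0$, we find the smallest noise level at which the $k$th eigenvalue can be moved to $z$, up to factors depending only on $\gamma$. The formula is explicit and needs no assumption on rank, gaps or multiplicities. It is attained by noise with dependent entries, tailored to the matrix. We obtain the same conclusion for lowering any singular value of a rectangular matrix, and for raising any singular value in the larger half.

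## 1. Introduction

### 1.1. Overview

The eigenvalues of a noisy matrix $M+E$ are routinely used as estimates of those of $M$. Weyl's inequality bounds every error by $\|E\|$, but random noise usually does less harm. O'Rourke, Vu and Wang [9] isolated a property that explains this. They call $E$ *$(C_0,c_0,\gamma)$-concentrated* if

$$\mathbb P\big[|\langle Eu,v\rangle|>t\big]\le C_0\exp(-c_0t^\gamma) \tag{1.1}$$

for all deterministic unit vectors $u,v$ and all $t>0$. The entries of $E$ need not be independent.

Cape, Tang and Priebe [1] combined (1.1) with the Kato–Temple inequality [5]. Their bounds are local: they allow high rank, repeated eigenvalues and clusters inside the spectrum. For a separated cluster of $d$ eigenvalues of comparable size, the error is at most of order $d^2t+d\|E\|^2/\mathrm{gap}$, provided the gap is comparable to the eigenvalues and large compared with $d^2t$.

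We ask for the best local bound that (1.1) implies for each individual eigenvalue of each individual matrix. The answer is simplest for $\gamma=2$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$, and let $z>\lambda_k$. Up to a constant factor in $K$, noise of level $K$ can raise the $k$th eigenvalue to $z$ if and only if

$$z-\lambda_{k+1-s}\ \le\ K+\sum_{j>k}\frac{K^2}{z-\lambda_j+K\sqrt s}\qquad\text{for all }s=1,\dots,k. \tag{1.2}$$

The condition for $s=1$ is a Kato–Temple bound in which the whole lower spectrum replaces the gap. The other conditions arise because $\lambda_k$ cannot reach $z$ unless all the eigenvalues ahead of it do so too. When $s$ eigenvalues must move together, each lower eigenvalue contributes at most $K/\sqrt s$ to their movement.

Theorem 3.1 gives the answer for every $\gamma>0$. For $\gamma<2$ a second mechanism appears, in which low-rank noise lifts eigenvalues from deep in the spectrum. For $\gamma\le1$ the formula no longer depends on $\gamma$. For example, at unit noise level the worst-case rise of the middle eigenvalue of $\operatorname{diag}(1,\dots,n)$ has order

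$$1,\qquad \log n,\qquad \log n\,\log\log n,\qquad \log^2n$$

for $\gamma>2$, $\gamma=2$, $1<\gamma<2$ and $\gamma\le1$, respectively.

Our optimality statements concern the full class (1.1). Further information, such as independent entries or a small value of $\|E\|$, can permit better bounds.

### 1.2. Perturbation bounds for concentrated noise

The bounds of [9] treat signals of low rank. Eldridge, Belkin and Wang [2] bound an eigenvalue's movement by the size of the noise on a leading eigenspace, plus a term of the form $\|E\|^2/\mathrm{gap}$. Deterministic quadratic residual bounds are developed in [7, 8] and, more recently, in [3, 12].

Weighting the perturbation by inverse square roots of spectral distances is a device of relative perturbation theory; see Reiss and Wahl [10] and Jirak and Wahl [4]. It gives bounds corresponding to $s=1$ in our formula. For $\gamma=2$ the resulting weighted norm is controlled by the sub-Gaussian Chevet inequality [11, Section 8.7], and we claim no novelty for that upper bound. The condition for $s=1$ alone can lose a polynomial factor, as Examples 3.4 and 3.5 show.

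To our knowledge, the conditions for $s>1$, the dependence on $\gamma$, and the proof that these conditions are jointly sufficient are new. The upper bound uses a trace inequality for a Schur complement. The lower bound combines a weighted Wishart matrix with a random partial isometry. The averaging argument in Lemma 5.3 is a standard way to compare strong and weak moments; see Latała and Nayar [6] for general norms.

### 1.3. Organization

Section 2 defines the noise level and the critical level. Section 3 states the results and works out two examples. Section 4 gives consequences for inference. The proofs of the theorems are in Section 5.

## 2. Setup and notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $s\vee j=\max\{s,j\}$. Eigenvalues $\lambda_k(\cdot)$ and singular values $\sigma_k(\cdot)$ are listed in decreasing order. Unless stated otherwise, positive constants $C,c$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\gamma$. Put

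$$\kappa=(1-1/\gamma)_+,\qquad \tau=(1-2/\gamma)_+,\qquad \rho=\kappa-\tau .$$

Then $0\le\rho\le1-\kappa$. If $\gamma\ge2$, then $\rho=1/\gamma$ and $1-\tau=2\rho$. If $\gamma<2$, then $\tau=0$ and $\rho=\kappa<1/2$.

**Definition 2.1.** The *level* of a real random matrix $E$ is

$$\mathcal L(E)=\sup_{\|u\|=\|v\|=1}\ \sup_{\nu\in\{2,3,\dots\}}\nu^{-1/\gamma}\,\|\langle Eu,v\rangle\|_{L^\nu}.$$

By the usual equivalence of moments and tails, (1.1) implies $\mathcal L(E)\le C(\log(2+C_0)/c_0)^{1/\gamma}$. Conversely, $\mathcal L(E)\le K$ implies that $E$ is $(2,cK^{-\gamma},\gamma)$-concentrated.

The level satisfies the triangle inequality. It is unchanged by deterministic orthogonal changes of basis, transposition and padding with zeros. It does not increase on passing to a submatrix or multiplying by a random scalar in $[0,1]$.

**Definition 2.2.** A *configuration* consists of numbers

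$$0<p_r\le\dots\le p_1\le q_1\le\dots\le q_\ell\qquad(r\ge1,\ \ell\ge0)$$

and an integer $0\le b\le\ell$. For $s\ge1$ and $K>0$, set

$$f_s(K)=K+\sum_{j\le\ell}\frac{K^2(s\vee j)^{-\tau}}{q_j+Ks^\rho},\qquad T=\sum_{j\le\ell}\frac1{q_j},\qquad S_s=\sum_{j\le b}\frac1{(s+j^{2\kappa})q_j}.$$

For $s\le r$, let $K_s'$ be the solution of $f_s(K)=p_s$. Let $K_s''=(S_sT)^{-1/2}$ if $\gamma<2$ and $b\ge1$, and let $K_s''=\infty$ otherwise. The *critical level* is

$$K_*=\max_{1\le s\le r}\ \min\{K_s',K_s''\}. \tag{2.1}$$

The ratio $f_s(K)/K$ is nondecreasing. Hence $K_s'$ is well defined, and

$$f_s(\alpha K)\ge\alpha f_s(K)\qquad(\alpha\ge1). \tag{2.2}$$

Multiplying all $p_s$ and $q_j$ by a positive number multiplies $K_*$ by that number. The parameter $b$ differs from $\ell$ only for rectangular matrices.

A decreasing list $x_1,\dots,x_n$, an index $k$ and a target $z\ne x_k$ determine a configuration as follows.

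- If $z>x_k$, the $p_s$ are the positive numbers among $z-x_{k+1-s}$, and $q_j=z-x_{k+j}$ for $j\le\ell=n-k$.
- If $z<x_k$, the $p_s$ are the positive numbers among $x_{k-1+s}-z$, and $q_j=x_{k-j}-z$ for $j\le\ell=k-1$.

We take $b=\ell$ unless stated otherwise. A perturbed value of $x_k$ *reaches* $z$ if it is at least $z$ in the first case, or at most $z$ in the second.

## 3. Results

### 3.1. Results for eigenvalues

**Theorem 3.1.** *Let $\gamma>0$, let $M$ be a real symmetric $n\times n$ matrix, let $1\le k\le n$, and let $z\neq\lambda_k(M)$. Let $K_*$ be the critical level determined by the eigenvalues of $M$, $k$ and $z$.*

*(i) Every symmetric random matrix $E$ with $\mathcal L(E)\le K$ satisfies*

$$\mathbb P\big[\lambda_k(M+E)\text{ reaches }z\big]\le\exp\big(1-c(K_*/K)^\gamma\big).$$

*(ii) There is a symmetric random matrix $E$ with $\mathcal L(E)\le CK_*$ such that $\lambda_k(M+E)=z$ almost surely.*

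Thus the least level at which $z$ can be reached with probability at least $1/2$ is of order $K_*$. For $\gamma=2$ and $z>\lambda_k(M)$, the inequality $K_*\le K$ is exactly (1.2).

**Remark 3.2.** Requiring $\mathbb E E=0$ does not change the order of this least level. Multiplying the noise in (ii) by an independent sign centers it and leaves success probability at least $1/2$.

### 3.2. Results for singular values

**Theorem 3.3.** *Let $\gamma>0$ and $M\in\mathbb R^{m\times n}$ with $m\le n$. Extend its singular values to a list of length $n$ by appending zeros. Assume one of the following:*

*(a) $k\le m$ and $0\le z<\sigma_k(M)$;*

*(b) $k\le m/2$ and $z>\sigma_k(M)$, in which case set $b=m-k$.*

*Let $K_*$ be the critical level of the resulting configuration. Then every $m\times n$ random matrix $E$ with $\mathcal L(E)\le K$ satisfies*

$$\mathbb P\big[\sigma_k(M+E)\text{ reaches }z\big]\le\exp\big(1-c(K_*/K)^\gamma\big).$$

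*Moreover, some $E$ with $\mathcal L(E)\le CK_*$ has $\sigma_k(M+E)=z$ almost surely.*

For upward movement with $k>m/2$, Theorem 3.1(i) applied to the Hermitian dilation still gives a bound. We do not claim that it is sharp.

### 3.3. Two illustrative examples

Define the worst-case rise at unit level by

$$\delta_k(M)=\sup\big\{\delta:\ \mathbb P[\lambda_k(M+E)\ge\lambda_k(M)+\delta]\ge\tfrac12\text{ for some symmetric }E\text{ with }\mathcal L(E)\le1\big\}.$$

Put $z=\lambda_k(M)+\delta$. By Theorem 3.1, $K_*\le c$ implies $\delta\le\delta_k$, and $K_*\ge C$ implies $\delta\ge\delta_k$. It therefore suffices to solve $K_*\le K$ for two constant values of $K$. This inequality says that for every $s\le r$,

$$p_s\le f_s(K)\qquad\text{or}\qquad\big(\gamma<2\ \text{ and }\ K^2S_sT\ge1\big). \tag{3.1}$$

Both $f_s(K)$ and $S_s$ are nonincreasing in $s$.

**Example 3.4 (A repeated signal eigenvalue).** Let $M$ have the eigenvalue $\lambda$ with multiplicity $d\le n/2$, and let its other eigenvalues be zero. Assume $\lambda\ge C_1n^{1-\kappa}$, where $C_1=C_1(\gamma)$ is sufficiently large. For $k\le d$ and $g=d-k$, we claim that

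$$\delta_k(M)\asymp1+\min\Big\{\frac g{d^{\kappa}},\ \sqrt{\frac{dg}k}\Big\}+\frac{n^{1-\tau}}\lambda\Big(1+\frac g{k+g^{2\kappa}}\Big). \tag{3.2}$$

Here $p_1=\dots=p_k=\delta$, so only $s=k$ matters in (3.1). Among the $q_j$, there are $g$ equal to $\delta$ and $n-d$ equal to $\lambda+\delta$. We may replace $\lambda+\delta$ by $\lambda$ in the sums. For the upper bound this only increases them, and for the lower bound the right side of (3.2) is $O(\lambda)$. Then

$$f_k(K)\asymp1+\frac{gd^{-\tau}}{\delta+k^\rho}+\frac{n^{1-\tau}}\lambda .$$

The first alternative in (3.1) therefore allows $\delta$ up to the order

$$1+\min\{(gd^{-\tau})^{1/2},\ gd^{-\tau}k^{-\rho}\}+n^{1-\tau}/\lambda .$$

For $\gamma<2$, put $a(x)=x/(k+x^{2\kappa})$. Since $g\,a(n)\le n\,a(g)$,

$$S_kT\asymp\frac{g\,a(g)}{\delta^2}+\frac{n\,a(g)}{\delta\lambda}+\frac{n\,a(n)}{\lambda^2}.$$

The last term is at most $C_1^{-2}$. The second alternative therefore allows $\delta$ up to the order $\sqrt{g\,a(g)}+n\,a(g)/\lambda$. Combining the two alternatives, separately for $k\ge d/2$ and $k<d/2$, gives (3.2).

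For $\gamma=2$, formula (3.2) becomes

$$\delta_k(M)\asymp1+\frac{d-k}{\sqrt d}+\frac n\lambda .$$

Where they apply, Theorem 3.12 and Lemma 3.13 of [1] give order $(g+1)^2\sqrt{\log(g+2)}+(g+1)n/\lambda$. The condition for $s=1$ alone gives $1+\sqrt g+n/\lambda$. When $g\asymp\sqrt d$ and $\lambda\ge n$, the latter is of order $d^{1/4}$, whereas the truth is of order $1$.

For $k=1$ and $1\le\gamma\le2$, formula (3.2) becomes $d^{1/\gamma}+d^{2/\gamma-1}n/\lambda$. The second term replaces the $n^{2/\gamma}/\lambda$ obtained from $\|E\|^2/\lambda$ and the general bound $\|E\|\lesssim n^{1/\gamma}$. ▲

**Example 3.5 (Equally spaced eigenvalues).** For $M=\operatorname{diag}(1,\dots,n)$ and large $n$, the order of $\delta_k(M)$ is as follows.

| | $\gamma>2$ | $\gamma=2$ | $1<\gamma<2$ | $\gamma\le1$ |
|---|---|---|---|---|
| $k=1$ | $1$ | $\log n$ | $(\log n)^{\gamma/(2\gamma-2)}$ | $n$ |
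| $k=\lceil n/2\rceil$ | $1$ | $\log n$ | $\log n\log\log n$ | $\log^2n$ |

Here $q_j=\delta+j$ and $p_s=\delta-s+1$. The noise $E=I$ shows that $\delta_k\ge1$. For $2\le\delta\le\sqrt n$ and $s\le\lceil\delta\rceil$, we have $T\asymp\log n$. In the same range, $f_s(K)\asymp1$ if $\gamma>2$ and $f_s(K)\asymp\log n$ if $\gamma\le2$. This gives the first two columns.

For $k=1$, only $s=1$ occurs. If $1<\gamma<2$, then $S_1\asymp\delta^{-2\kappa}$. If $\gamma\le1$, then $S_1\asymp T\asymp\log(1+n/\delta)$ for all $\delta\ge2$. This completes the first row.

For the middle eigenvalue, taking $s=\lceil\delta/2\rceil$ in (3.1) gives a necessary condition. Using $p_s\le\delta$ and $s\le\lceil\delta\rceil$ gives a sufficient condition of the same order. For $s\asymp\delta$, we have $S_s\asymp(\log\delta)/\delta$ if $1<\gamma<2$, and $S_s\asymp(\log n)/\delta$ if $\gamma\le1$. This completes the second row. The condition for $s=1$ alone would have returned the first row for the middle eigenvalue as well. ▲

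## 4. Applications to inference

### 4.1. Random graphs

Let $A$ be the adjacency matrix of a graph with independent edges, and let $P=\mathbb EA$. Then $A-P$ is $(2,1,2)$-concentrated [1, Proposition 3.1]. Theorem 3.1(i) gives a bound that needs neither a spectral gap nor conditioning on the spectrum of $A$.

**Corollary 4.1.** *Let $t>0$ and $z>\lambda_k(P)$. Suppose that for some $s\le k$,*

$$z-\lambda_{k+1-s}(P)\ge t+\sum_{j>k}\frac{t^2}{z-\lambda_j(P)+t\sqrt s}.$$

*Then $\mathbb P[\lambda_k(A)\ge z]\le\exp(1-ct^2)$ for an absolute constant $c>0$.*

Indeed, the hypothesis gives $K_*\ge K_s'\ge t$. Our extremal noise is not of the form $A-P$, so we do not assert optimality among graphs.

### 4.2. Confidence intervals

The lower bound also limits procedures that use the whole observed matrix.

**Corollary 4.2.** *Let $\alpha<1$. Suppose a nonrandomized interval $\mathcal I(M+E)$ contains $\lambda_k(M)$ with probability at least $1-\alpha$, for every symmetric $M$ and every symmetric $E$ of level at most $K$. Let $M$ and $z$ satisfy $CK_*\le K$, with $C$ as in Theorem 3.1(ii). Then under some such noise, the interval has length at least $|z-\lambda_k(M)|$ with probability at least $1-\alpha$.*

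*Proof.* Coverage at zero noise forces $\lambda_k(Y)\in\mathcal I(Y)$ for every symmetric $Y$. Under the noise of Theorem 3.1(ii), the interval therefore contains $z$ almost surely. It also contains $\lambda_k(M)$ with probability at least $1-\alpha$. ∎

## 5. Appendix

Given a configuration, let $H=\operatorname{diag}(p_1,\dots,p_r,q_1,\dots,q_\ell)$. We refer to its *$p$-coordinates* and *$q$-coordinates*. A symmetric random matrix of the same size is *admissible* if its principal block on the $q$-coordinates $j>b$ vanishes. Both theorems follow from the next two statements.

**Proposition 5.1.** *If $E$ is admissible and $\lambda_r(E-H)\ge0$ almost surely, then $\mathcal L(E)\ge cK_*$.*

**Proposition 5.2.** *There is an admissible $E$ with $\mathcal L(E)\le CK_*$ such that, almost surely, $H-E$ is positive semidefinite and has nullity at least $r$.*

### 5.1. Proof of Theorem 3.1

Conditioning on an event of probability $\pi>0$ multiplies the level by at most $e(1+\log(1/\pi))^{1/\gamma}$. To see this, put $\nu'=\nu\vee\lceil\log(1/\pi)\rceil$. The conditional $L^\nu$ norm of $\langle Eu,v\rangle$ is at most $\pi^{-1/\nu'}(\nu')^{1/\gamma}\mathcal L(E)$, and $\nu'\le\nu(1+\log(1/\pi))$.

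Applying Proposition 5.1 to the conditional law shows that every admissible $E$ of level at most $K$ satisfies

$$\mathbb P[\lambda_r(E-H)\ge0]\le\exp\big(1-c(K_*/K)^\gamma\big). \tag{5.1}$$

By changing signs and reversing the indices, we may assume $z>\lambda_k(M)$. Diagonalize $M$. After its first $k-r$ coordinates are deleted and the rest reordered, it becomes $zI-H$. If $E'$ is the corresponding submatrix of $E$, interlacing gives

$$\lambda_k(M+E)\le z+\lambda_r(E'-H).$$

Hence (5.1) proves (i).

For (ii), take $E'$ from Proposition 5.2 and pad it with zeros. The first $k-r$ eigenvalues of $M$ are at least $z$ and are not perturbed. The remaining block has all its eigenvalues at most $z$, and at least $r$ of them equal $z$. Thus $\lambda_k(M+E)=z$. ∎

### 5.2. Proof of Theorem 3.3

Use singular vector bases, so that $M$ is diagonal with entries $\sigma_j=\sigma_j(M)$.

*Case (a).* The leading square block of $M$ of order $k-1+r$ is $zI+H$, after reordering. Let $E'$ be the symmetric part of the corresponding block of $E$. The min-max principle gives

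$$\sigma_k(M+E)\ge z+\lambda_k(H+E').$$

Thus $\sigma_k(M+E)\le z$ implies $\lambda_r(-E'-H)\ge0$, and (5.1) applies.

Conversely, place the negative of the matrix from Proposition 5.2 in this block. The perturbed block has all its eigenvalues at least $z\ge0$, and at most $k-1$ of them exceed $z$. The other singular values are at most $z$. Hence $\sigma_k(M+E)=z$.

*Case (b).* Write $\tilde M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, and define $\tilde E$ likewise. Then $\sigma_k(M+E)=\lambda_k(\tilde M+\tilde E)$ and $\mathcal L(\tilde E)\le2\mathcal L(E)$. The matrix $\tilde M$ has eigenvalues $\pm\sigma_j$ for $j\le m$, and $n-m$ further zeros. The principal block of $\tilde E$ belonging to these further zeros vanishes.

Replace each eigenvalue $-\sigma_j$ by $0$, which increases $\tilde M$ in the semidefinite order. The argument of Section 5.1 now applies to a configuration $(p,\tilde q,\tilde b)$. Here $\tilde q$ is $q$ with $m$ copies of $z$ inserted after position $b$, and $\tilde b=b+m$.

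Since $m\le2b$, we have $\tilde b\le3b$, $\tilde\ell\le3\ell$ and $\tilde q_j\ge q_{\lceil j/3\rceil}$. Each of $f_s(K)$, $T$ and $S_s$ therefore grows by a factor of at most $3$. By (2.2), the new critical level is at least $K_*/3$. This proves the probability bound.

For the construction, let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Proposition 5.2 gives a symmetric $n\times n$ matrix $E'$ of level at most $CK_*$ with $\lambda_k(\Sigma+E')=z$. In the decomposition $\mathbb R^n=\mathbb R^m\oplus\mathbb R^{n-m}$, it has $E'_{22}=0$. Set $E=(E'_{11}\ \ 2E'_{12})$. For $y=(y_1,y_2)$ in a suitable $k$-dimensional subspace,

$$\langle(M+E)y,y_1\rangle=\langle(\Sigma+E')y,y\rangle\ge z\|y\|^2 .$$

Hence $\sigma_k(M+E)\ge z$. Finally, multiply $E$ by the least $t\in[0,1]$ for which $\sigma_k(M+tE)=z$. ∎

### 5.3. Two norm estimates

**Lemma 5.3.** *Let $E$ be $a\times a'$, with $a\le a'$ and $\mathcal L(E)\le1$. Then $\mathbb E\|E\|^2\le Ca^{1-2\kappa}a'$ if $\gamma\le2$, and $\mathbb E\|E\|^2\le C(a')^{1-\tau}$ if $\gamma\ge2$.*

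*Proof.* Let $\xi,\xi'$ be independent standard Gaussian vectors. For fixed $E$, the variable $\xi^\top E\xi'$ has the law of $\sum_i\sigma_i(E)\xi_i\xi_i'$. Conditioning on $\xi_1,\xi_1'$ and using Jensen's inequality shows that its $L^\nu$ norm is at least $c\nu\|E\|$.

On the other hand, integrating first over $E$ bounds the joint $L^\nu$ norm by $C\nu^{1/\gamma}\sqrt{(a+\nu)(a'+\nu)}$. Therefore

$$\mathbb E\|E\|^2\le C\nu^{2/\gamma-2}(a+\nu)(a'+\nu).$$

Take $\nu=2$ for $\gamma\le1$, $\nu=2a$ for $1\le\gamma\le2$, and $\nu=2a'$ for $\gamma\ge2$. ∎

**Lemma 5.4.** *Let $E$ be symmetric with $\mathcal L(E)\le1$, and suppose $E_{ij}=0$ whenever $i,j>b$. Let $D=\operatorname{diag}(a_j)$ with $a_1\ge a_2\ge\dots>0$. Then*

$$\mathbb E\|DED\|^2\le
\begin{cases}
Ca_1^2\sum_jj^{-\tau}a_j^2,&\gamma\ge2,\\[3pt]
C\big(\sum_ja_j^2\big)\sum_{j\le b}j^{-2\kappa}a_j^2,&\gamma<2.
\end{cases}$$

*Proof.* Partition the indices into blocks $I_h=[2^h,2^{h+1})$, $h\ge0$. For a nonnegative nonincreasing sequence,

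$$\sum_{h:\,2^h\le J}2^hx_{2^h}\le2\sum_{j\le J}x_j. \tag{5.2}$$

Suppose $\gamma<2$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. By Lemma 5.3, the block $(h,h')$ with $h\le h'$ contributes at most $C2^{h(1-2\kappa)}a_{2^h}^2\,2^{h'}a_{2^{h'}}^2$ in expectation. It vanishes unless $2^h\le b$. Now apply (5.2) twice.

Suppose $\gamma\ge2$, and let $U$ be the block upper triangular part of $E$, with or without the diagonal blocks. Its block column $U_h$ is a zero-padded submatrix of $E$ with both dimensions at most $2^{h+1}$. Hence

$$\mathbb E\|DUD\|^2\le a_1^2\sum_ha_{2^h}^2\,\mathbb E\|U_h\|^2\le Ca_1^2\sum_h2^{h(1-\tau)}a_{2^h}^2 .$$

The matrix $E$ is the sum of one such $U$ and the transpose of the other. Apply (5.2). ∎

### 5.4. Proof of Proposition 5.1: upper bound

Rescale so that $\mathcal L(E)=1$. Suppose that $\min\{K_s',K_s''\}\ge\Lambda$ for some $s\le r$. We obtain a contradiction when $\Lambda=\Lambda(\gamma)$ is large.

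Delete the $p$-coordinates $s+1,\dots,r$. By interlacing, $E-H$ still has at least $s$ nonnegative eigenvalues. Every remaining diagonal entry of $H$ is at least $p:=p_s$. By (2.2),

$$1+\sum_j\frac{(s\vee j)^{-\tau}}{q_j+s^\rho}\le\frac p\Lambda. \tag{5.3}$$

**Step 1: few of the $q_j$ are small.** Put $\theta=\Lambda^{1/4}$ and $\varepsilon=2\theta/\Lambda$. Let $n_0$ be the number of $j$ with $q_j\le\theta s^\rho$, and let $L=\{j:j>n_0\}$.

If $n_0\ge s$, the first $s$ terms of the sum in (5.3) give $s^{1-\kappa}\le\varepsilon p\le\varepsilon\theta s^\rho$. This is impossible, because $\rho\le1-\kappa$ and $\varepsilon\theta<1$. Thus $n_0<s$, and (5.3) yields

$$1+n_0s^{-\kappa}+\sum_{j\in L}\frac{(s\vee j)^{-\tau}}{q_j}\le\varepsilon p. \tag{5.4}$$

**Step 2: the block on $L$ has few large directions.** Let $Q=\operatorname{diag}(q_j)_{j\in L}$ and $G=Q^{-1/2}E_{LL}Q^{-1/2}$. Let $N$ be the number of eigenvalues of $G$ exceeding $1/2$, with $N=0$ if $L$ is empty. We claim that with probability at least $3/4$,

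$$N\le s/2\qquad\text{and}\qquad\sqrt N\le C\varepsilon p. \tag{5.5}$$

For $\gamma\ge2$, Lemma 5.4 gives

$$\mathbb E\|G\|^2\le\frac C{q_{n_0+1}}\sum_{i\ge1}\frac{i^{-\tau}}{q_{n_0+i}}\le\frac{Cs^{1-\tau}}{(\theta s^\rho)^2}+\frac Cp\,\varepsilon p\le C(\theta^{-2}+\varepsilon).$$

Here we split the sum at $i=s$, and used $n_0+i\le2i$ and (5.4) for $i>s$. Thus $N=0$ with probability at least $3/4$.

For $\gamma<2$, second moments and (5.4) give

$$\mathbb EN\le4\,\mathbb E\|G\|_F^2\le C\Big(\sum_{j\in L}q_j^{-1}\Big)^2\le C(\varepsilon p)^2 .$$

Markov's inequality gives the second part of (5.5) with probability at least $7/8$.

For the first part, define $\bar G$ like $G$ but on all the $q$-coordinates. If $b=0$, then $\bar G=0$. Otherwise $S_sT\le\Lambda^{-2}$. Let $J\ge1$ be the number of $j\le b$ with $j^{2\kappa}\le s$. Write $\bar G=G_1+G_2$, where $G_2$ retains the entries with both indices above $J$. Then

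$$\mathbb E\|G_1\|_F^2\le CT\sum_{j\le J}q_j^{-1}\le CsS_sT\le Cs\Lambda^{-2}.$$

If $J=b$, then $G_2=0$. If $J<b$, then $(J+1)^{2\kappa}>s$, and Lemma 5.4 gives

$$\mathbb E\|G_2\|^2\le CT\sum_{i\le b-J}\frac{i^{-2\kappa}}{q_{J+i}}
\le CT\Big(\frac{J^{1-2\kappa}}{q_J}+\sum_{J<i\le b}\frac{i^{-2\kappa}}{q_i}\Big)\le CS_sT\le C\Lambda^{-2}.$$

When $\|G_2\|\le1/4$, interlacing and Weyl's inequality give $N\le16\|G_1\|_F^2$. Hence $N\le s/2$ with probability at least $1-C\Lambda^{-2}$. This proves (5.5).

**Step 3: a trace inequality.** Let $V$ consist of the $s$ remaining $p$-coordinates and the first $n_0$ of the $q$-coordinates. Then $|V|=s+n_0\le2s$. In the semidefinite order, $E-H$ is at most

$$\begin{pmatrix}E_{VV}-pI&E_{VL}\\E_{LV}&-Q/2\end{pmatrix}$$

plus a positive semidefinite matrix of rank $N$. The displayed matrix therefore has at least $s-N$ nonnegative eigenvalues. By Sylvester's law of inertia,

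$$Z=E_{VV}+2E_{VL}Q^{-1}E_{LV}$$

has at least $s-N$ eigenvalues that are at least $p$.

Since $Z\succeq E_{VV}$, its $n_0+N$ smallest eigenvalues sum to at least $-n_0\|E_{VV}\|-\sqrt N\|E_{VV}\|_F$. On the event (5.5), taking the trace gives

$$\frac{ps}2\le|\operatorname{tr}E_{VV}|+n_0\|E_{VV}\|+C\varepsilon p\|E_{VV}\|_F+2\|E_{VL}Q^{-1/2}\|_F^2. \tag{5.6}$$

**Step 4: expectations.** Second moments bound $\mathbb E|\operatorname{tr}E_{VV}|$ and $\mathbb E\|E_{VV}\|_F$ by $Cs$. Lemma 5.3 gives $\mathbb E\|E_{VV}\|\le Cs^{1-\kappa}$. We also have

$$\mathbb E\|E_{VL}Q^{-1/2}\|_F^2\le Cs\sum_{j\in L}\frac{(s\vee j)^{-\tau}}{q_j}. \tag{5.7}$$

For $\tau=0$, this follows from second moments. For $\tau>0$, Lemma 5.3 bounds the expected squared norm of each column of $E_{VL}$ by $Cs^{1-\tau}$. This handles $j\le2s$.

For $h\ge1$, the columns $2^hs<j\le2^{h+1}s$ form a matrix of rank at most $2s$. If there are any such columns, Lemma 5.3 bounds their contribution by

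$$\frac{Cs(2^hs)^{1-\tau}}{q_{2^hs}}\le Cs\sum_{2^{h-1}s<j\le2^hs}\frac{j^{-\tau}}{q_j}.$$

All indices in the last sum belong to $L$, because $n_0<s$. Summing over $h$ proves (5.7).

By (5.4), the right side of (5.6) has expectation at most $C\varepsilon ps$. It is nonnegative, and it is at least $ps/2$ with probability at least $3/4$. This is impossible for large $\Lambda$. Hence $K_*\le\Lambda$. ∎

### 5.5. Proof of Proposition 5.2: lower bound

We may assume $\gamma\ge1$. Indeed, $K_*$ is the same for all $\gamma\le1$, and decreasing $\gamma$ does not increase the level. Thus $1-\kappa=1/\gamma$ from now on. Rescale so that $K_*=1$.

Besides Khintchine's inequality, we use three standard facts with absolute constants; see [11, Chapters 2 and 4].

- **(F1)** Let an $a\times a'$ matrix have independent centered entries bounded by $\beta$. For $t\ge1$, its norm is at most $C\beta t\sqrt{a+a'}$ with probability at least $1-2e^{-t^2(a+a')}$.
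- **(F2)** Let $\xi_j$ be independent weighted sums of independent signs, with variances $\omega_j$. Then
$$\Big\|\sum_j(\xi_j^2-\omega_j)\Big\|_{L^\nu}\le C\Big(\nu\sum_j\omega_j^2\Big)^{1/2}+C\nu\max_j\omega_j .$$
- **(F3)** Let $Y$ be a matrix of independent signs with $s$ columns. If $x_j\ge0$ and $\sum_jx_j\ge Cs\max_jx_j$, then $Y^\top\operatorname{diag}(x)Y\succeq\frac12(\sum_jx_j)I$ with probability at least $0.9$.

Fact (F2) is Bernstein's inequality. Fact (F3) follows from its tail form and a $1/4$-net of the unit sphere of $\mathbb R^s$.

Below, $Q$ denotes $\operatorname{diag}(q_j)$ on the relevant coordinates. Define

$$\bar w_{ij}=\min\Big\{\frac{(i\vee j)^{-\tau}}{q_j},\ (i\vee j)^{-\kappa}\Big\}.$$

**Lemma 5.5 (Wishart noise).** *Let $\mathcal P$ be a set of $p$-coordinates and $\mathcal Q$ a set of $q$-coordinates. Suppose that $R\ge1$ and*

$$p_i\le R\Big(1+\sum_{j\in\mathcal Q}\bar w_{ij}\Big)\qquad(i\in\mathcal P).$$

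*Then there is a symmetric $E$ on $\mathcal P\cup\mathcal Q$, with $E_{\mathcal Q\mathcal Q}=0$ and $\mathcal L(E)\le CR$, such that $H-E$ is positive semidefinite with nullity $|\mathcal P|$ on these coordinates.*

*Proof.* Choose $t_i\in(0,1]$ so that $p_i=Rt_i(1+\sum_{j\in\mathcal Q}\bar w_{ij})$, and put $w_{ij}=t_i\bar w_{ij}$. Then $\sum_jw_{ij}\le p_i$. Let $X$ be the $\mathcal P\times\mathcal Q$ matrix with entries $\pm\sqrt{w_{ij}}$, with independent fair signs. Set

$$E=\begin{pmatrix}\operatorname{diag}(p_i)-RXX^\top&\sqrt R\,XQ^{1/2}\\ \sqrt R\,Q^{1/2}X^\top&0\end{pmatrix}.$$

For every choice of signs,

$$H-E=\begin{pmatrix}\sqrt R\,X\\-Q^{1/2}\end{pmatrix}\begin{pmatrix}\sqrt R\,X\\-Q^{1/2}\end{pmatrix}^{\!\top}$$

is positive semidefinite of rank $|\mathcal Q|$. The upper left block of $E$ equals $R\operatorname{diag}(t_i)-RB$, where

$$B=XX^\top-\operatorname{diag}\Big(\sum_jw_{ij}\Big).$$

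It remains to find a law for the signs under which $XQ^{1/2}$ and $B$ have bounded level.

Keep the original numbering of the coordinates, and split each matrix into the shells $2^h\le i\vee j<2^{h+1}$. By (F1) and a union bound, there is an event $\Omega$ of probability at least $1/2$ on which, for every $h$, the $h$th shells of $X$ and $XQ^{1/2}$ have norms at most $C2^{h(1-\kappa)/2}$ and $C2^{h(1-\tau)/2}$. We condition the signs on $\Omega$. This increases each $L^\nu$ norm by a factor of at most $2$, so moment estimates may be made before conditioning.

It suffices to consider $\nu=2^h-1\ge3$. Let a superscript $[\nu]$ denote the corner $i,j\le\nu$. Summing the shells gives, on $\Omega$,

$$\|X^{[\nu]}\|^2\le C\nu^{1/\gamma},\qquad\|(XQ^{1/2})^{[\nu]}\|\le C\nu^{(1-\tau)/2}\le C\nu^{1/\gamma}. \tag{5.8}$$

Outside this corner, the entries of $XQ^{1/2}$ are at most $\nu^{-\tau/2}$ in absolute value. By Khintchine's inequality, they contribute at most $C\nu^{(1-\tau)/2}$ to the $L^\nu$ norm of a bilinear form in unit vectors. Thus $XQ^{1/2}$ has bounded level.

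For $B$, polarization reduces the task to quadratic forms. Fix a unit vector $u$, and put $\xi_j=(X^\top u)_j$ and $\omega_j=\sum_iu_i^2w_{ij}$. Then

$$\langle Bu,u\rangle=\sum_j(\xi_j^2-\omega_j),\qquad\omega_j\le\min\{j^{-\kappa},\ j^{-\tau}/p_1\},\qquad\sum_j\omega_j\le p_1 .$$

In particular, $\sum_{j>\nu}\omega_j^2\le\nu^{-\tau}$. By (F2), the terms with $j>\nu$ have total $L^\nu$ norm at most $C(\nu^{(1-\tau)/2}+\nu^{1-\kappa})\le C\nu^{1/\gamma}$.

For the other terms, $\sum_{j\le\nu}\omega_j\le C\nu^{1/\gamma}$, and

$$\sum_{j\le\nu}\xi_j^2\le2\|X^{[\nu]}\|^2+2\sum_{j\le\nu}\Big(\sum_{i>\nu}u_iX_{ij}\Big)^2 .$$

The inner sums have variances at most $\nu^{-\kappa}$. By (5.8) and (F2), the right side has conditional $L^\nu$ norm at most $C\nu^{1/\gamma}$. ∎

**Step 1: locating the indices that Lemma 5.5 cannot handle.** Put $W_s=\sum_{j\le\ell}\bar w_{sj}$, and let $\Lambda\ge8$ be a large absolute constant. If $p_s\le\Lambda(1+W_s)$ for all $s$, Lemma 5.5 completes the proof. Otherwise let $s$ be the largest index with

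$$p_s>\Lambda(1+W_s). \tag{5.9}$$

No $j\ge s$ can have $q_j\le j^\rho$. For such a $j$, each of the first $j$ terms of $W_s$ would be at least $j^{-\kappa}$. This would give $W_s\ge j^{1-\kappa}\ge j^\rho\ge q_j\ge p_s$, contrary to (5.9). Consequently

$$\bar w_{sj}=\frac{j^{-\tau}}{q_j}\quad(j\ge s),\qquad\bar w_{sj}=\frac{s^{-\tau}}{q_j\vee s^\rho}\quad(j<s).$$

It follows that $f_s(1)\le1+W_s<p_s$, so $K_s'>1$. Since $K_*=1$, we must have $K_s''\le1$. Thus $\gamma<2$ and $S_sT\ge1$. As $S_s\le T/s$, we also have $T\ge\sqrt s\ge s^\kappa$.

If $q_1<s^\kappa$, then $\bar w_{sj}\ge q_1/(s^\kappa q_j)$ for every $j$. Hence $W_s\ge q_1T/s^\kappa\ge p_s$, again contrary to (5.9). Therefore $q_1\ge s^\kappa$, $W_s=T$, and $q_1\ge p_s>\Lambda T$.

Consider the nonincreasing sequences

$$x_j=\frac{\mathbf 1\{j\le b\}}{(s+j^{2\kappa})q_j},\qquad y_j=\frac1{q_j},$$

whose sums are $S_s$ and $T$. We have shown that

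$$S_s/x_1\ge sq_1S_s\ge\Lambda s,\qquad T/y_1=q_1T\ge\Lambda s. \tag{5.10}$$

**Step 2: dividing the $q$-coordinates.** For $a=1,2,3$, let $\mathcal Q_a=\{j:j\equiv a \pmod 3\}$. For any nonnegative nonincreasing sequence, $\mathcal Q_1$ carries at least one third of the sum. Each other class carries at least one third of the sum with its first two terms removed.

Since $\bar w_{ij}$ is nonincreasing in $j$, Lemma 5.5 applies to $\mathcal P=\{s+1,\dots,r\}$ and $\mathcal Q_1$, with $R=3\Lambda$. This supplies nullity $r-s$.

By (5.10), $\sum_{\mathcal Q_2}x_j\ge S_s/4$ and $\sum_{\mathcal Q_3}y_j\ge T/4$. We use these two classes to supply the remaining nullity $s$.

**Step 3: a random partial isometry.** Take the following independent matrices, with all signs independent and fair.

- The $\mathcal Q_2\times s$ matrix $U$ has entries $\pm(s+j^{2\kappa})^{-1/2}$ in each row $j\le b$, and zeros in the other rows.
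- The $\mathcal Q_3\times s$ matrix $Y$ has entries $\pm1$.
- The matrix $O$ is Haar distributed on the orthogonal group of order $s$.

Put $\Gamma=U^\top Q^{-1}U$ and $\Gamma'=Y^\top Q^{-1}Y$. By (5.10) and (F3), each of the inequalities

$$\Gamma\succeq(S_s/8)I,\qquad\Gamma'\succeq(T/8)I \tag{5.11}$$

has probability at least $0.9$.

Let $U_{\le\nu}$ consist of the rows $j\le\nu$ of $U$. Apply (F1) to the rows $j\le s$ and to each group $2^{h-1}s<j\le2^hs$. Since $\kappa<1/2$, summing the resulting geometric series shows that, with probability at least $0.9$,

$$\|U_{\le\nu}\|\le C\nu^{1/2-\kappa}\qquad\text{for all }\nu\ge s. \tag{5.12}$$

Condition $U$ and $Y$ on their respective events in (5.11) and (5.12). They remain independent. Define

$$F=U\,\Gamma^{-1/2}\,O\,(\Gamma')^{-1/2}\,Y^\top,$$

and use the noise $\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}$ on $\mathcal Q_2\cup\mathcal Q_3$.

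The matrix $Q^{-1/2}FQ^{-1/2}$ has $s$ singular values equal to $1$, and the rest equal to $0$. Hence $H-E$ is positive semidefinite with nullity $s$ on this block. The noise is admissible because the rows $j>b$ of $F$ vanish.

**Step 4: the level of $F$.** Fix unit vectors $u,v$. A coordinate of a uniform unit vector in $\mathbb R^s$ has $L^\nu$ norm at most $C\min\{1,\sqrt{\nu/s}\}$. Integrating first over $O$, and using (5.11) and $S_sT\ge1$, gives

$$\|u^\top Fv\|_{L^\nu}\le C\min\{1,\sqrt{\nu/s}\}\ \big\|\,\|Y^\top v\|\,\big\|_{L^\nu}\ \big\|\,\|U^\top u\|\,\big\|_{L^\nu}.$$

By (F2), the factor involving $Y$ is at most $C\sqrt{s+\nu}$. Its product with the minimum is therefore at most $C\sqrt\nu$.

If $\nu\le s$, then (F2) with variances at most $1/s$ bounds the factor involving $U$ by $C$. If $\nu>s$, use (5.12) for the rows $j\le\nu$, and (F2) with variances at most $\nu^{-2\kappa}$ for the other rows. In both cases this factor is at most $C\nu^{1/2-\kappa}$. Thus

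$$\|u^\top Fv\|_{L^\nu}\le C\nu^{1-\kappa}=C\nu^{1/\gamma}.$$

Finally, take the direct sum of the noises from Steps 2 and 3, with zero noise on the $p$-coordinates $1,\dots,s$. It is admissible and has level at most $C$. The matrix $H-E$ is positive semidefinite with nullity $(r-s)+s=r$. ∎

## References

[1] J. Cape, M. Tang and C. E. Priebe, The Kato–Temple inequality and eigenvalue concentration with applications to graph inference, *Electron. J. Stat.* 11 (2017). arXiv:1603.06100.

[2] J. Eldridge, M. Belkin and Y. Wang, Unperturbed: spectral analysis beyond Davis–Kahan, *Algorithmic Learning Theory* (2018). arXiv:1706.06516.

[3] F. Hrobat and Y. Nakatsukasa, Matrix perturbation theory in the tangent space of isospectral matrices, arXiv:2602.22084 (2026).

[4] M. Jirak and M. Wahl, Relative perturbation bounds with applications to empirical covariance operators, *Adv. Math.* 412 (2023).

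[5] T. Kato, On the upper and lower bounds of eigenvalues, *J. Phys. Soc. Japan* 4 (1949).

[6] R. Latała and P. Nayar, Hadamard products and bounds on moments of random vectors, *Adv. Math.* 375 (2020).

[7] C.-K. Li and R.-C. Li, A note on eigenvalues of perturbed Hermitian matrices, *Linear Algebra Appl.* 395 (2005).

[8] R. Mathias, Quadratic residual bounds for the Hermitian eigenvalue problem, *SIAM J. Matrix Anal. Appl.* 19 (1998).

[9] S. O'Rourke, V. Vu and K. Wang, Random perturbation of low rank matrices: improving classical bounds, *Linear Algebra Appl.* 540 (2018).

[10] M. Reiss and M. Wahl, Nonasymptotic upper bounds for the reconstruction error of PCA, *Ann. Statist.* 48 (2020).

[11] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[12] L.-H. Zhang and R.-C. Li, A sharp unitarily invariant norm bound for the off-diagonal block perturbation of a Hermitian matrix, arXiv:2608.29009 (2026).
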